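# Tight Bounds for Unbounded Search with Unevenly Noisy Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In *unbounded search*, an unknown positive integer $N$ must be found by comparing it with indices of our choice. Suppose each comparison is wrong with probability $p<1/2$, and the search may fail with a constant probability $0<Q<1/2$. Gan, Wirth and Zhang [SWAT 2022] showed that the optimal expected number of queries then has leading term $(1-Q)\log N/(1-H(p))$. They left open the case of unequal error probabilities.

We study the model in which each index has its own hidden error probability. It is drawn once, independently of the other indices and of the target, from a distribution $\mathcal D$ on $[0,p_{\max}]$, where $p_{\max}<1/2$ is known. Let $p$ be the mean of $\mathcal D$. We show that the infimum of the achievable leading constants is $(1-Q)/\rho(\mathcal D)$ for a rate $\rho(\mathcal D)\ge 1-H(p)$, whether or not $\mathcal D$ is known.

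Our main results evaluate this rate. If all error probabilities are at most $1/10$, or all lie sufficiently close to any given value below $1/2$, then $\rho(\mathcal D)=1-H(p)$ exactly. In these cases, learning which indices are reliable cannot improve the constant of Gan et al. For every $\mathcal D$, the rate is within absolute constant factors of $\sup_{s>0}s^2\Pr[1-2p_i\ge s]$, where $p_i\sim\mathcal D$. Consequently, the constant can be improved by a factor of order $1/(1-2p)$ for suitable distributions, and never by a factor of larger order.

**Keywords and phrases** Fault-tolerant search, noisy binary search, heterogeneous noise, lower bounds

## 1 Introduction

Let $s_1<s_2<\cdots$ be an infinite sequence of integers and let $t\ge s_1$. The *predecessor problem* is to find the *target index* $N$, the last index with $s_N\le t$. A *query* to index $i$ asks whether $s_i\le t$. We write its true answer as $X_i=+1$ if $i\le N$, and $X_i=-1$ otherwise. Throughout, $\log$ has base 2, $\log^{(i)}$ is its $i$-fold iterate, and $H$ is the binary entropy function.

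**The Noisy Setting.** Here every answer is independently wrong with one fixed probability $p<1/2$. Gan, Wirth and Zhang [9] gave an algorithm, **NoSU**, and a lower bound, which meet at the leading term $(1-Q)\log N/(1-H(p))$. Their conclusion proposes dropping the assumption that all queries are equally likely to err, without fixing a model.

**The Uneven Setting.** If a hidden error probability is redrawn for every query, we are back in Noisy with the mean error probability. A new problem arises when the error probability belongs to the index.

▶ **Definition 1.** *Let $p_{\max}<1/2$, and let $\mathcal D$ be a distribution on $[0,p_{\max}]$ with mean $p$. In the **Uneven** setting, the target $N$ is fixed, and hidden values $p_1,p_2,\ldots$ are then drawn independently from $\mathcal D$. Given these values, each query to index $i$ is answered wrongly with probability $p_i$, independently of all other queries.*

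An algorithm has *failure probability* $Q$ if, for every $N$, it returns $N$ with probability at least $1-Q$. We write $T(N)$ for its expected number of queries. Probabilities and expectations are over the $p_i$, the answers and the algorithm's coins. In asymptotic statements, $\mathcal D$ and $0<Q<1/2$ are fixed.

A query to a fresh index errs with probability $p$, and so yields at most $1-H(p)$ bits. Repeated queries also reveal something about $p_i$. An algorithm can therefore abandon indices that contradict themselves and return to those that look reliable. We determine how much this can save.

### 1.1 Our contributions

#### The leading constant

Definition 8 introduces a rate $\rho=\rho(\mathcal D)$ with $1-H(p)\le\rho\le1$. We first show that it governs unbounded search.

▶ **Theorem 2.** *Let $p_{\max}<1/2$ and $0<\eta<Q<1/2$. There is an algorithm, given only these three numbers, that for every $\mathcal D$ on $[0,p_{\max}]$ has failure probability $Q$ under Uneven and satisfies*

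$$T(N)\le\frac{1-Q+\eta+o(1)}{\rho}\,\log N .$$

▶ **Theorem 3.** *Every algorithm with failure probability $Q<1/2$ under Uneven, even one that knows $\mathcal D$, satisfies $\sum_N 2^{-\rho T(N)/(1-Q)}\le4$. Hence, for each fixed $k$, there are infinitely many $N$ with*

$$T(N)\ge\frac{1-Q}{\rho}\sum_{i=1}^k\log^{(i)}N .$$

▶ **Corollary 4.** *Under Uneven, the infimum of $\limsup_N T(N)/\log N$ over algorithms with failure probability $Q$ is $(1-Q)/\rho$.*

The rate is defined as a supremum over all finite decision trees. The main work is to evaluate it.

#### When no improvement is possible

▶ **Theorem 5.** *We have $\rho(\mathcal D)=1-H(p)$ in each of the following cases.*

*(a) $\mathcal D$ is supported on $[0,1/10]$.*

*(b) $\mathcal D$ is supported on $[p^*-\delta,p^*+\delta]$, where $0<p^*<1/2$ is arbitrary and $\delta>0$ is sufficiently small in terms of $p^*$ alone.*

For these distributions, the lower bound for Noisy keeps its exact leading constant. This does not follow from a bound on each query separately. Suppose that a small fraction of the indices never err and the rest err with probability $1/10$. A query to an index with a long unanimous record can then carry about $0.76$ bits, while $1-H(p)\approx0.53$. Our proof shows that creating such opportunities costs at least as much as they return.

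#### How large the improvement can be

Call $\varepsilon=1-2p_i$ the *bias* of index $i$, and let

$$W=W(\mathcal D)=\sup_{s>0}\;s^2\Pr[\varepsilon\ge s].$$

This is the square of the weak $L^2$ norm of the bias.

▶ **Theorem 6.** *For every $p_{\max}<1/2$ and every $\mathcal D$ on $[0,p_{\max}]$,*

$$W/120\le\rho(\mathcal D)\le220\,W .$$

▶ **Corollary 7.** *The following hold under Uneven, with absolute implied constants.*

*(a) The ratio $\rho/(1-H(p))$ is $O(1/(1-2p))$. For every mean $p<1/2$, some $\mathcal D$ makes it $\Omega(1/(1-2p))$.*

*(b) The average capacity $\mathbb E[1-H(p_i)]$ can exceed $\rho$ by an arbitrarily large factor.*

Section 7.3 also shows that Theorem 5(a) becomes false if $1/10$ is replaced by $0.46$.

### 1.2 Applications of Uneven

One motivation in [9] is to find the load at which a system breaks. A test at one load may be nearly deterministic while a test at another is erratic. The tester must then choose between rerunning a configuration and trying a nearby one. Within our model, Theorem 5 says that when tests are fairly reliable, only their average reliability affects the leading term. Theorem 6 says that when most tests are close to coin flips, a small minority of good ones can determine the cost.

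## 2 Related Work

Bentley and Yao [2] introduced unbounded search and derived its lower bound from Kraft's inequality. Bayesian search with noise goes back to Horstein [12] and to Burnashev and Zigangirov [4]. For $n$ indices, Feige et al. [8] gave an $O(\log(n/Q))$ bound at constant noise. Ben-Or and Hassidim [1] and Dereniowski et al. [6] studied the leading constant, and Gu and Xu [11] determined it for all failure probabilities. Epa et al. [7] and Gan et al. [9] gave bounds in terms of $N$. All of these noisy bounds involve a single noise level.

Karp and Kleinberg [15] let the probability of an answer vary monotonically along the domain, and Gretta and Price [10] found the sharp constant for that problem. Those bounds are for the worst instance with a given gap. Braverman and Mossel [3] studied persistent errors, where repeating a query reveals nothing. In Uneven, the reliability persists but the answers do not. Table 1 compares the most relevant bounds.

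**Table 1** Optimal leading constants of the expected query complexity, for constant $Q$.

| Domain | Noise | Constant | Source |
|---|---|---|---|
| Bounded | Noisy | $(1-Q)/(1-H(p))$ | [1, 11] |
| Unbounded | Noisy | $(1-Q)/(1-H(p))$ | [9] |
| Unbounded | Uneven, low or nearly even | $(1-Q)/(1-H(p))$ | Corollary 4, Theorem 5 |
| Unbounded | Uneven | $(1-Q)/\rho=\Theta(1/W)$ | Corollary 4, Theorem 6 |

The closest techniques come from work on populations of coins. If a small fraction $\alpha$ of the coins have bias $s$ and the others are fair, finding a biased coin takes on the order of $1/(\alpha s^2)$ tosses [5, 13, 17]. This is $1/W$ for that two-point distribution. Our test in Section 7.1 borrows the idea of abandoning unpromising coins early.

Lee and Valiant [16] reduce adaptive lower bounds for many coins to stopping rules for one coin. Section 7.2 uses a reduction of the same kind. In the crowdsourcing model of Karger et al. [14], a worker answers many different questions, and the governing parameter is $\mathbb E[\varepsilon^2]$. An index answers only one question, and Corollary 7(b) shows that the parameter changes.

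Our search algorithm combines known ideas: posterior matching [19], capacity per unit cost [20], the two-stage structure of **NoS** [9] (see also [1, 6]), and giving up at random [1]. We know of no earlier version of Theorem 5 or Theorem 6.

## 3 Bounded Search with Uneven Noise

We define the rate, and then search at that rate when a bound $n>N$ is supplied.

### 3.1 Preliminary: Probes and Their Rate

A *probe* is a finite deterministic decision tree that queries fresh indices $1,\ldots,d$, possibly repeatedly, and makes at least one query. Its *input* is a number $j\in\{0,\ldots,d\}$, meaning that $X_i=+1$ exactly when $i\le j$. Let $Y$ be the leaf reached and $|Y|$ its depth. Write $K_j$ for the law of $Y$ on input $j$, averaged over the $p_i$, and $\mathbb E_j$ for the corresponding expectation. We use $I$ for mutual information and $D(\cdot\|\cdot)$ for relative entropy.

▶ **Definition 8.** *The **rate** $\rho(\mathcal D)$ is the supremum of $I(J;Y)/\mathbb E|Y|$ over all probes and all distributions of an input $J$ independent of the $p_i$.*

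A single query with a uniform input shows that $\rho\ge1-H(p)$. Since answers are binary, $\rho\le1$.

A *scheme* $\Sigma$ consists of a probe, a rational probability vector $\pi$ on its inputs, and positive rational multipliers $g(j,y)$ satisfying $\sum_j\pi_jg(j,y)=1$ for each leaf $y$. Its *speed* is

$$v(\Sigma)=\min_{j:\pi_j>0}\frac{\mathbb E_j\log g(j,Y)}{\mathbb E_j|Y|}.$$

▶ **Lemma 9.** *We have $\sup_\Sigma v(\Sigma)\ge\rho$.*

**Proof.** Fix a probe. Let $\pi$ maximize $I(J;Y)/\mathbb E|Y|$, with value $\rho'$, and put $r=\sum_j\pi_jK_j$. Then $\pi$ also maximizes

$$I(J;Y)-\rho'\,\mathbb E|Y|=\sum_j\pi_j\big(D(K_j\|r)-\rho'\,\mathbb E_j|Y|\big),$$

with value zero. For $j$ in the support of $\pi$, the derivative of this function in $\pi_j$ is the bracketed term minus $\log e$. The bracketed terms are therefore equal on the support, and so they vanish there.

Set $g(j,y)=K_j(y)/r(y)$ if $\pi_jr(y)>0$, and $g(j,y)=1$ otherwise. These multipliers give speed $\rho'$. Replacing $g$ by $(1-\theta)g+\theta$ makes them positive and loses at most $-\log(1-\theta)$. Finally, approximate $g$ and $\pi$ by rationals, preserving the support of $\pi$, and renormalize. The total loss can be made arbitrarily small. ◀

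Enumerate the schemes as $\Sigma_1,\Sigma_2,\ldots$, with $\Sigma_1$ chosen as follows. Fix a rational $p'\in(p_{\max},1/2)$. Scheme $\Sigma_1$ makes one query and has uniform $\pi$. Its multiplier is $2(1-p')$ for the input that agrees with the answer, and $2p'$ for the other. For every $\mathcal D$, its speed is at least $v_0=1-H(p')>0$.

A *vote with error $\theta$* queries one index $O(\log(2/\theta))$ times and takes the majority. As $p_i\le p_{\max}$, a suitable constant makes the vote wrong with probability at most $\theta$, whatever has happened before.

### 3.2 A Two-Stage Search Algorithm

The first stage runs a probe repeatedly, always on fresh indices, and collects a short list of candidates. The second stage searches that list.

**Algorithm 1** **ProbeSearch**$(n,\Sigma,v,\zeta)$.

1. Set $\Lambda=\lceil(1+\zeta)(\log n)/v\rceil$ and $\Delta=2d\Lambda$. Let $f$ be the uniform density on the real interval $[0,n]$.
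2. While fewer than $\Lambda$ queries have been made, perform a *round*:
   - Choose $0=z_0\le z_1\le\cdots\le z_{d+1}=n$ so that the cell $[z_j,z_{j+1})$ has $f$-mass $\pi_j$. Call $z_1,\ldots,z_d$ the *cuts*.
   - For $k=1,\ldots,d$, reserve the least odd index $i_k\ge z_k$ that has never been reserved.
   - Run the probe on $i_1<\cdots<i_d$, reaching leaf $y$. Multiply $f$ by $g(j,y)$ on each cell $j$.
3. Let $M$ be the set of indices within distance $\Delta$ of some cut of some round.
4. Find the largest $i\in M$ with $i\le N$ by binary search, using votes with error $1/\log n$, and return it.

▶ **Lemma 10.** *For each scheme $\Sigma$ and each $0<\zeta\le1$, there is a number $n_0(\Sigma,\zeta)$, depending otherwise only on $p_{\max}$, with the following property. If $n\ge n_0$ and $v_0\le v\le1$, then **ProbeSearch** always makes at most $(1+2\zeta)(\log n)/v$ queries. If also $N<n$, $v\le v(\Sigma)$, and no odd index was queried earlier, then it returns $N$ with probability at least $1-\zeta$.*

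**Proof.** There are at most $\Lambda$ rounds, so $|M|=O(\log^2n)$. Step 2 makes $\Lambda+O(1)$ queries. Step 4 makes $O((\log\log n)^2)$ queries, and all its votes are correct with probability $1-o(1)$. It remains to show that $N\in M$ with probability $1-o(1)$.

The normalization of $g$ keeps $f$ a positive probability density. At most $d\Lambda$ indices are ever reserved, so $z_k\le i_k\le z_k+\Delta$.

Call a round *clear* if all its cuts are at distance more than $\Delta$ from $N$. In a clear round, $[N-1,N]$ lies in one cell $j$, which has $\pi_j>0$, and $i_k\le N$ exactly when $k\le j$. The reserved indices are fresh, so the leaf has conditional law $K_j$ given the past. Hence the *score*

$$\log g(j,Y)-v|Y|$$

is bounded and has nonnegative conditional mean. Give score zero to rounds that are not clear or do not take place.

If $N\notin M$, then every round is clear and $f$ remains constant on $[N-1,N]$. That constant starts at $1/n$ and cannot exceed 1. The scores then sum to at most $\log n-v\Lambda\le-\zeta\log n$. By Azuma's inequality, this has probability $e^{-\Omega(\log n)}$. None of the implied constants depends on $\mathcal D$, $N$ or $v$. ◀

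## 4 Unbounded Search with Uneven Noise

We now remove the knowledge of $n$ and of $\mathcal D$. Once we have $n>N$, every index beyond $n$ has a known true answer. By negating answers where necessary, we can use these indices to simulate any probe on any input.

The speed of a scheme is a minimum of ratios of means of bounded variables, and the denominators are at least 1. By Hoeffding's inequality, some number $b_\ell$ of such queries therefore estimates all of $v(\Sigma_1),\ldots,v(\Sigma_\ell)$ to within $1/\ell$, with probability at least $1-1/\ell$. The number $b_\ell$ does not depend on $\mathcal D$.

Let $\ell(n)$ be the largest $\ell\le n$ such that $b_\ell\le\sqrt{\log n}$ and $n\ge n_0(\Sigma_u,1/\ell)$ for all $u\le\ell$. Set $\ell(n)=0$ if there is none. Then $\ell(n)\to\infty$.

**Algorithm 2** **UnevenSearch**$(Q,\eta)$.

1. With probability $Q-\eta$, return 1.
2. For $k=1,2,\ldots$, vote on index $2^{k^2}$ with error $\eta/(4k^2)$. Stop at the first vote that reports $2^{k^2}>N$. Set $n=2^{k^2}$ and $\ell=\ell(n)$.
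3. If $\ell<4/\eta$, search $[1,n]$ by binary search with votes of total error $\eta/2$, and return the result.
4. Compute speed estimates $\hat v_1,\ldots,\hat v_\ell$, using even indices beyond $n$.
5. Choose $u$ maximizing $\hat v_u$, and set $v=\min\{1,\hat v_u-1/\ell\}$. If $v<v_0$, reset $(u,v)$ to $(1,v_0)$.
6. Return **ProbeSearch**$(n,\Sigma_u,v,1/\ell)$.

**Proof of Theorem 2.** Suppose the algorithm passes Step 1. With probability at least $1-\eta/2$, all votes in Step 2 are correct, and then $n>N$. If the estimates are accurate, then $v\le v(\Sigma_u)$. By Lemma 10, Steps 4–6 therefore fail with probability at most $2/\ell\le\eta/2$. Step 3 obeys the same bound. Including Step 1, the failure probability is at most $Q$.

For the cost, let $k^*$ be the least $k$ with $2^{k^2}>N$, so $k^*=\sqrt{\log N}+O(1)$. A run that leaves Step 2 at $k$ makes $O(k^2)$ queries in all, since $v\ge v_0$. Step 2 stops at a given $k<k^*$ with probability at most $1/(4k^2)$. It stops at $k^*+i$ with probability at most $(2k^*)^{-2i}$. Stops other than $k^*$ thus contribute $O(k^*)$ to the expectation.

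If Step 2 stops at $k^*$, then $\log n=(1+o(1))\log N$, and Steps 2 and 4 cost $o(\log N)$. With probability $1-o(1)$ the estimates are accurate, and Lemma 9 then gives $v\ge\rho-o(1)$. Step 6 always costs $O(\log N)$, so its expected cost is at most $(1+o(1))(\log N)/\rho$. Finally, Step 1 is passed with probability $1-Q+\eta$. ◀

## 5 The Lower Bound

This section relates arbitrary algorithms to the rate. Sections 6 and 7 then bound the rate itself.

**Proof of Theorem 3.** Let $A$ be a nonempty finite set of targets with finite expected cost. Draw a target $J\in A$ with probabilities $\mu_N=2^{-\rho T(N)/(1-Q)}/Z$, where $Z$ normalizes. It suffices to prove $Z\le4$.

Once its coins are fixed, the algorithm truncated after $m$ queries is either a probe or makes no query. Its transcript thus carries at most $\rho$ bits about $J$ per expected query. Let $\hat J$ be the output, with all outcomes outside $A$ merged into one. Averaging over the coins, applying data processing and letting $m\to\infty$ gives

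$$I(J;\hat J)\le\rho\sum_{N\in A}\mu_NT(N).$$

Put $r_N=\Pr[\hat J=N]$. Given $J=N$, the event $\hat J=N$ has probability at least $1-Q$. Data processing for this event, followed by Gibbs' inequality, yields

$$I(J;\hat J)\ge\sum_{N\in A}\mu_N\Big((1-Q)\log\frac1{r_N}-1\Big)\ge(1-Q)\sum_{N\in A}\mu_N\log\frac1{\mu_N}-1 .$$

The last expression equals $\rho\sum_N\mu_NT(N)+(1-Q)\log Z-1$. Hence $Z\le2^{1/(1-Q)}\le4$. The second claim follows because the series with terms $2^{-\sum_{i\le k}\log^{(i)}N}$ diverges. ◀

## 6 Low or Nearly Even Noise

We prove Theorem 5. The case $p=0$ is immediate, so assume $p>0$. Let $\xi\sim\mathcal D$, and put

$$q=1-p,\qquad C=1-H(p),\qquad c=\frac{\operatorname{Var}\xi}{pq}<1 .$$

After $a$ correct and $b$ wrong answers, an index errs on its next query with probability

$$e(a,b)=\frac{\mathbb E[\xi\cdot(1-\xi)^a\xi^b]}{\mathbb E[(1-\xi)^a\xi^b]}.$$

In particular, $e(1,0)=(1-c)p$ and $e(0,1)=(1-c)p+c$.

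Let $\operatorname{Cap}(x,y)$ be the capacity of the binary channel that flips $+1$ with probability $x$ and flips $-1$ with probability $y$. This function is symmetric, nonnegative and convex, and it vanishes when $x+y=1$. It is therefore nonincreasing in each argument on $x+y\le1$. Define

$$C_t=\max_{a+b=t}\operatorname{Cap}\big(e(a,b),e(b,a)\big).$$

Then $C_0=C$. Since $(e(1,0),e(0,1))=(1-c)(p,p)+c(0,1)$, convexity gives

$$C_1\le(1-c)C. \tag{1}$$

So the second query to an index falls short of $C$ bits by at least $cC$. We use such shortfalls to pay for later gains.

### 6.1 A Potential Argument

▶ **Lemma 11.** *Suppose that $0<\lambda<1$ and $0=\beta_1\le\beta_2\le\cdots$ satisfy*

$$\max\{C_t,\,1-\lambda\}\le C+\beta_t-\lambda\beta_{t+1}\qquad\text{for all }t\ge1. \tag{2}$$

*Then $\rho=C$.*

**Proof.** Set $B_0=0$ and $B_t=\min\{\beta_t,1-C\}$ for $t\ge1$. We first check that

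$$(1-B_{t+1})C_t+B_{t+1}-B_t\le C\qquad\text{for all }t\ge0. \tag{3}$$

For $t=0$ this is an equality. If $\beta_t\ge1-C$, the left side is $C\cdot C_t\le C$. Otherwise, put $U=\max\{C_t,1-\lambda\}$. The left side is then at most

$$U+B_{t+1}(1-U)-\beta_t\le U+\lambda\beta_{t+1}-\beta_t\le C .$$

Now fix a probe and a random input $J$. At a node $h$, let $t_i$ be the number of queries made so far to index $i$. Let $H_i\le1$ be the entropy of $X_i$ given that $h$ is reached. Define

$$\Phi(h)=\sum_i B_{t_i}H_i .$$

Suppose $h$ queries index $i$, which has so far answered $+1$ on $a$ occasions and $-1$ on $b$ occasions. Put $t=a+b$. Given $J$, the likelihood of the transcript factors over the indices. The next answer is thus wrong with probability $e(a,b)$ if $X_i=+1$, and $e(b,a)$ if $X_i=-1$.

This answer depends on $J$ only through $X_i$. The information $\iota$ that it gives about $J$ therefore equals the information it gives about $X_i$, and $\iota\le C_t$. In expectation, $H_i$ falls by $\iota$, and no other $H_{i'}$ rises. For the next node $h'$, inequality (3) gives

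$$\iota+\mathbb E\,\Phi(h')-\Phi(h)\le(1-B_{t+1})\iota+(B_{t+1}-B_t)H_i\le C .$$

Sum over the internal nodes, weighted by their probabilities. The potential is zero at the root and nonnegative at the leaves. By the chain rule, $I(J;Y)\le C\,\mathbb E|Y|$. ◀

### 6.2 Proof of Theorem 5(a)

Let $\xi\le1/10$. Put $r_t=\sum_{j=1}^{t-1}q^{-j}$, so that $r_1=0$ and $r_{t+1}=(1+r_t)/q$.

▶ **Lemma 12.** *If $\xi\le1/10$, then $C_t\le(1-c)C+c\,r_t(1-C)$ for all $t\ge1$.*

**Proof.** Reweighting a distribution by a nonnegative nondecreasing function cannot lower its mean. We apply this to products of $\xi$, $\xi(1-\xi)$ and $1/(1-\xi)$. By symmetry, let $a\ge b$, with $a+b=t$.

Suppose first that $a=b$. The function $\xi(1-\xi)$ has slope at least $4/5$ and mean at most $pq$. Hence

$$e(a,a)\ge e(1,1)=p+\frac{\operatorname{Cov}(\xi,\xi(1-\xi))}{\mathbb E[\xi(1-\xi)]}\ge p+\frac{4c}5\ge(1-c)p+\frac c2 .$$

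By monotonicity and convexity, the capacity is at most $(1-c)C$.

Now suppose that $a>b$. Reweighting gives $e(b,a)\ge e(0,1)$ and $e(a,b)\ge e(t,0)$. Write $\chi=1-\xi$. Since $\chi\le1$,

$$\operatorname{Cov}(\chi,\chi^t)=\mathbb E\Big[(\chi-q)^2\sum_{j=0}^{t-1}q^j\chi^{t-1-j}\Big]\le cpq\sum_{j=0}^{t-1}q^j .$$

Also $\mathbb E\chi^t\ge q^t$, so

$$p-e(t,0)=\frac{\operatorname{Cov}(\chi,\chi^t)}{\mathbb E\chi^t}\le cp(1+r_t).$$

Put $\theta=\min\{cr_t,1-c\}$. We have shown that, in each coordinate,

$$\big(e(a,b),e(b,a)\big)\ge(1-c-\theta)(p,p)+c(0,1)+\theta(0,0).$$

The three channels on the right have capacities $C$, 0 and 1. The capacity on the left is thus at most $(1-c)C+\theta(1-C)$. ◀

We apply Lemma 11 with $\lambda=H(1/10)<0.469$ and $\beta_t=cr_t$.

From $\operatorname{Var}\xi\le p(1/10-p)$ we get $1-c\ge0.9/q$. The function $(1-H(x))/(1-x)$ has derivative $(1+\log x)/(1-x)^2$, so it decreases on $(0,1/2)$. Therefore

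$$(1-c)C\ge0.9\,C/q\ge1-\lambda .$$

The bound in Lemma 12 thus also bounds the left side of (2). Subtracting it from the right side of (2) leaves

$$c\,(1+r_t)\,(C-\lambda/q).$$

This is nonnegative, because $qC\ge0.9\cdot0.531>0.469>\lambda$. ◀

### 6.3 Proof of Theorem 5(b)

Fix $\lambda\in(H(p^*),1)$ and $\gamma>1$ with $\lambda\gamma<1$. All constants below depend only on $p^*$, and $\delta$ is small.

Let $u=\xi-p$, so that $|u|\le2\delta$ and $\mathbb Eu^2=cpq$. For $a+b=t\ge1$, put $w(u)=(1-u/q)^a(1+u/p)^b$. Then $e(a,b)-p=\mathbb E[uw]/\mathbb Ew$.

On $[-2\delta,2\delta]$, the first two derivatives of $\ln w$ have absolute value at most $\kappa t$, for a constant $\kappa$. With $\Gamma=\exp(2\kappa\delta t)$, it follows that $1/\Gamma\le w\le\Gamma$, $|w'|=O(t\Gamma)$ and $|w''|=O(t^2\Gamma)$. Taylor's theorem gives

$$\mathbb E[uw]=cpq\,w'(0)+O(\delta ct^2\Gamma),\qquad 1/\mathbb Ew=1+O(\delta t\Gamma^2).$$

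Write $R_t=\delta ct^2\Gamma^2$. Using also $1/\mathbb Ew\le\Gamma$, we obtain

$$e(a,b)-p=c(bq-ap)+O(R_t).$$

Let $x=e(a,b)-p$ and $y=e(b,a)-p$. Then

$$x+y=ct(q-p)+O(R_t)\ge-O(R_t),\qquad x^2+y^2\le2\delta(|x|+|y|)=O(R_t).$$

The closed formula for the capacity of a binary channel [18] shows that $\operatorname{Cap}$ is smooth near $(p^*,p^*)$. By symmetry, both partial derivatives at $(p,p)$ equal $-H'(p)/2<0$. Hence $C_t\le C+O(R_t)$. Once $\exp(4\kappa\delta)\le\sqrt\gamma$, this gives, uniformly in $t$,

$$C_t\le C+O(\delta c\gamma^t). \tag{4}$$

Take $\beta_1=0$ and $\beta_t=cC\gamma^{t-2}$ for $t\ge2$. Since $c=O(\delta^2)$ and $\lambda>H(p^*)$, we have $(1-c)C\ge1-\lambda$ for small $\delta$.

For $t=1$, the right side of (2) is $(1-\lambda c)C$, so (2) follows from (1). For $t\ge2$, it is $C+cC(1-\lambda\gamma)\gamma^{t-2}$, so (2) follows from (4) for small $\delta$. Lemma 11 completes the proof. ◀

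## 7 Arbitrary Noise Distributions

We prove the two halves of Theorem 6 and then give examples.

### 7.1 A Probe with Rate $W/120$

Consider a probe on one index that treats the two signs symmetrically, and either announces a sign or abstains. Suppose it is right with probability $x$ and wrong with probability $y$. On a uniform input, its verdict carries

$$(x+y)\Big(1-H\Big(\frac y{x+y}\Big)\Big) \tag{5}$$

bits, and its leaf carries at least as many.

The function $s^2\Pr[\varepsilon\ge s]$ is upper semicontinuous, so it attains $W$ at some $s\in(0,1]$. Put $\alpha=\Pr[\varepsilon\ge s]$. By maximality, $\Pr[\varepsilon\ge s/4]\le16\alpha$.

Our probe queries one index in batches of $\lceil32/s^2\rceil$. After each batch, it abstains if the average of all answers so far has absolute value below $s/2$. If it survives $k=1+\lceil\frac14\ln(1/\alpha)\rceil$ batches, it announces the sign of that average.

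Assume by symmetry that the true answer is $+1$. Hoeffding's inequality gives three bounds on the average after $j$ batches:

- If $\varepsilon\ge s$, it is below $s/2$ with probability at most $e^{-4j}$.
- For every $\varepsilon$, it is at most $-s/2$ with probability at most $e^{-4j}$.
- If $\varepsilon<s/4$, its absolute value is at least $s/2$ with probability at most $2e^{-j}$.

The first two give $x\ge0.98\alpha$ and $y\le e^{-4k}\le0.02\alpha$. Thus (5) is at least $0.98\alpha(1-H(0.02))\ge0.84\alpha$.

By the third, an index with $\varepsilon<s/4$ receives at most $1+2/(e-1)<2.2$ batches in expectation. Any other index receives at most $2+\frac14\ln(1/\alpha)$. The expected number of batches is therefore at most

$$2.2+\tfrac14\min\{1,16\alpha\}\ln(1/\alpha)\le2.2+\tfrac14\ln16<3 .$$

Hence $\mathbb E|Y|\le99/s^2$, and $\rho\ge0.84\,\alpha s^2/99\ge W/120$. ◀

### 7.2 No Probe Has Rate Above $220W$

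Give each index an infinite *tape* listing its successive answers. Let $P_+$ and $P_-$ be the laws of a tape whose true answer is $+1$ and $-1$, respectively, averaged over the bias. Put $R=(P_++P_-)/2$. For a stopping time $\tau$, a superscript $\tau$ denotes the law of the tape up to time $\tau$.

▶ **Lemma 13.** *Every bounded stopping time $\tau$ satisfies $D(P_+^\tau\|R^\tau)\le220\,W\,\mathbb E_{P_+}\tau$. The same holds for $P_-$.*

**Proof.** By symmetry, we treat only $P_+$. We use the bound

$$\mathbb E\varepsilon\le\int_0^\infty\min\{1,W/s^2\}\,ds=2\sqrt W. \tag{6}$$

Let $P_0$ be the law of a tape of fair signs, with expectation $\mathbb E_0$. For a prefix with $a$ plus signs and $b$ minus signs, define

$$S=a-b,\qquad L_\varepsilon=(1+\varepsilon)^a(1-\varepsilon)^b,\qquad Z_\pm=\mathbb E_\varepsilon L_{\pm\varepsilon},$$

where $\mathbb E_\varepsilon$ averages over the bias. Thus $Z_\pm$ is the likelihood ratio of $P_\pm$ to $P_0$. The likelihood ratio of $P_+$ to $R$ is $1+m$, where $m=(Z_+-Z_-)/(Z_++Z_-)\in[-1,1]$. Bounding relative entropy by the chi-squared divergence gives

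$$D(P_+^\tau\|R^\tau)\le(\log e)\,\mathbb E_R\,m_\tau^2. \tag{7}$$

*Passing to fair signs.* Let $\sigma$ be the minimum of $\tau$ and the first time that $Z_+<1/2$. Then $P_+[\sigma>t]\ge P_0[\sigma>t]/2$ for all $t$, so

$$\mathbb E_0\sigma\le2\,\mathbb E_{P_+}\tau. \tag{8}$$

From now on, evaluate all quantities at time $\sigma$. Let $S^*=\max_{t\le\sigma}|S_t|$. Wald's identity and Doob's inequality give $\mathbb E_0S^2=\mathbb E_0\sigma$ and $\mathbb E_0(S^*)^2\le4\mathbb E_0\sigma$.

Let $A$ be the event $Z_+<1/2$, and put $G=|Z_+-Z_-|$. Outside $A$ we have $\sigma=\tau$, and on $A$ we use $m_\tau^2\le1$. Hence

$$\mathbb E_R\,m_\tau^2\le\mathbb E_0\Big[\frac{G^2}{2(Z_++Z_-)}\mathbf 1_{A^c}+\frac{Z_++Z_-}2\mathbf 1_A\Big].$$

Let $\varphi(x)=\min\{x^2,x/2\}$. Outside $A$ we have $Z_++Z_-\ge\max\{1/2,G\}$, so the first fraction is at most $\varphi(G)$. On $A$, the second is at most $1/2+G/2\le9/16+\varphi(G)$. Therefore

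$$\mathbb E_R\,m_\tau^2\le\mathbb E_0\varphi(G)+\tfrac9{16}P_0[A]. \tag{9}$$

*Bounding $P_0[A]$.* Let $k=\min\{a,b\}\le\sigma/2$. Since $L_\varepsilon\ge(1-\varepsilon^2)^k(1-\varepsilon)^{|S|}$,

$$1-L_\varepsilon\le\min\{1,k\varepsilon^2\}+\varepsilon|S|\le\varepsilon(\sqrt k+|S|).$$

By (6), the event $A$ implies $1/2<2\sqrt W(\sqrt{\sigma/2}+|S|)$, and hence $1<16W(\sigma+2S^2)$. Markov's inequality gives

$$P_0[A]\le48\,W\,\mathbb E_0\sigma. \tag{10}$$

*Bounding $\mathbb E_0\varphi(G)$.* Split the biases at $1/S^*$. We have $G\le G_1+G_2$, where

$$G_1=\mathbb E_\varepsilon\big[|L_\varepsilon-L_{-\varepsilon}|\,\mathbf 1_{\varepsilon S^*<1}\big],\qquad G_2=\mathbb E_\varepsilon\big[(L_\varepsilon+L_{-\varepsilon})\,\mathbf 1_{\varepsilon S^*\ge1}\big].$$

As $\varphi$ is nondecreasing and 1-Lipschitz on $[0,\infty)$, we have $\varphi(G)\le G_1^2+G_2$.

If $\varepsilon|S|<1$, the binomial theorem gives

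$$|L_\varepsilon-L_{-\varepsilon}|\le(1+\varepsilon)^{|S|}-(1-\varepsilon)^{|S|}\le2\sinh(\varepsilon|S|)\le2\sinh(1)\,\varepsilon|S| .$$

By (6), $G_1^2\le23WS^2$, and so $\mathbb E_0G_1^2\le23W\,\mathbb E_0\sigma$.

For fixed $\varepsilon$, the process $L_\varepsilon+L_{-\varepsilon}$ is a $P_0$-martingale. When $|S_t|$ first reaches $\lceil1/\varepsilon\rceil$, its value is at most

$$(1+\varepsilon)^{1+1/\varepsilon}+(1-\varepsilon)^{1/\varepsilon}\le2e+1/e<6 .$$

Optional stopping, followed by the definition of $W$, gives

$$\mathbb E_0G_2\le6\,\mathbb E_\varepsilon P_0[\varepsilon S^*\ge1]\le6W\,\mathbb E_0(S^*)^2\le24W\,\mathbb E_0\sigma .$$

Substituting these bounds and (10) into (9) yields $\mathbb E_Rm_\tau^2\le(23+24+27)W\,\mathbb E_0\sigma$. The lemma follows from (7) and (8), since $148\log e<220$. ◀

**Proof of the upper bound in Theorem 6.** Fix a probe. Let $r$ be the law of its leaf when all tapes are drawn independently from $R$. If $y^{(i)}$ lists the answers of index $i$ on the path to leaf $y$, then

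$$K_j(y)=\prod_iP_{X_i}(y^{(i)}),\qquad r(y)=\prod_iR(y^{(i)}).$$

Fix the input $j$ and all tapes other than tape $i$. Tape $i$ still has law $P_{X_i}$, and the number $\tau_i$ of its entries that the probe reads is a bounded stopping time for it. Apply Lemma 13, average over the other tapes, and sum over $i$. This gives

$$D(K_j\|r)\le220W\sum_i\mathbb E_j\tau_i=220W\,\mathbb E_j|Y| .$$

For any input distribution $\pi$, we conclude that $I(J;Y)\le\sum_j\pi_jD(K_j\|r)\le220W\,\mathbb E|Y|$. ◀

### 7.3 Examples

**Proof of Corollary 7.** Recall that $1-H((1-x)/2)=\Theta(x^2)$ on $[0,1]$.

For (a), put $\bar\varepsilon=1-2p$. Since $\varepsilon\le1$, we have $W\le\mathbb E\varepsilon^2\le\bar\varepsilon$, and Theorem 6 gives the upper bound. For the example, let $\varepsilon=1$ with probability $\bar\varepsilon/2$, and $\varepsilon=\bar\varepsilon/(2-\bar\varepsilon)$ otherwise. The mean bias is $\bar\varepsilon$, and $W\ge\bar\varepsilon/2$.

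For (b), let $\Pr[\varepsilon\ge s]=w^2/s^2$ for $w\le s\le1$. Then $W=w^2$, whereas $\mathbb E\varepsilon^2=w^2(1+2\ln(1/w))$. Let $w\to0$. ◀

▶ **Proposition 14.** *Let $p_i=0$ with probability $1/20$, and $p_i=0.46$ otherwise. Then $\rho>1-H(p)$.*

**Proof.** Here $p=0.437$, and $1-H(p)<0.012$. Query one index until two answers differ, and then abstain. If the first ten answers agree, stop and announce their sign.

In (5) we have $x\ge0.05$ and $y\le0.46^{10}<0.0005$. The probe thus yields at least $0.05(1-H(0.01))>0.045$ bits. Its expected cost is at most $0.05\cdot10+0.95(1+54/46+46/54)<3.4$. Hence $\rho>0.013$. ◀

## 8 Conclusion

With independent hidden error probabilities bounded away from $1/2$, the optimal leading constant of unbounded search is $(1-Q)/\rho$. At low or nearly even noise, this is exactly the constant of Gan et al., evaluated at the mean error probability. In general it is $\Theta(1/W)$, and the largest possible saving at mean $p$ is a factor of $\Theta(1/(1-2p))$.

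Two questions remain. The supremum of the values that can replace $1/10$ in Theorem 5(a) lies between $0.1$ and $0.46$, and we have not located it. When $\rho>1-H(p)$, our closed form holds only up to constant factors. In particular, we do not know whether returning to an earlier index can ever beat every probe that uses a single index.
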